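\documentclass[a4paper,UKenglish]{lipics-v2021}
\hideLIPIcs
\nolinenumbers

\usepackage{amsmath,amssymb,booktabs,tcolorbox}

\newcommand{\allV}{\mathbf{V}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\bigoh}{\mathcal{O}}
\newcommand{\prob}{\mathsf{prob}}
\newcommand{\causal}{\mathsf{causal}}
\newcommand{\cfact}{\mathsf{counterfact}}
\newcommand{\lin}{\mathsf{lin}}
\newcommand{\base}{\mathsf{base}}
\newcommand{\cSAT}[2]{\ensuremath{\textsc{SAT}_{#1}^{#2}}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\XP}{\textsf{XP}}
\newcommand{\FPT}{\textsf{FPT}}
\newcommand{\cell}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\iw}{iw}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Max}{Max}
\DeclareMathOperator{\Sh}{Sh}
\newcommand{\infobox}[1]{\begin{tcolorbox}#1\end{tcolorbox}}

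\title{Treewidth Algorithms for All Layers of Pearl's Causal Hierarchy}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\ccsdesc[500]{Theory of computation~Design and analysis of algorithms}
\keywords{Pearl's Causal Hierarchy, satisfiability, treewidth, parameterized complexity}

\begin{document}
\maketitle

\begin{abstract}
Satisfiability of linear constraints in Pearl's Causal Hierarchy is known to be tractable for formulas of bounded primal treewidth, but only on the probabilistic layer. With interventions, it is \NP-hard already at treewidth one. We extend the treewidth algorithm to the causal and counterfactual layers and determine what this extension costs. Let $\mu$ be the number of minimal feedback arc sets of the digraph that points from each intervened variable to the variables mentioned with it. We decide counterfactual satisfiability over a domain of size $d$ in time $\mu\cdot d^{\bigoh(d^{\tw})}\cdot|\phi|^{\bigoh(1)}$, and give conditional lower bounds for both non-polynomial factors. For the causal layer we obtain a complete structural dichotomy. Under a non-uniform Exponential Time Hypothesis, the problem is solvable in polynomial time exactly when $\mu$ is polynomially bounded and a variant of treewidth is bounded. We also settle the open parameterization by the number of variables alone: the causal layer is in \XP, while the counterfactual layer is \NP-hard for two variables.
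\end{abstract}

\section{Introduction}\label{sec:intro}

Pearl's Causal Hierarchy (PCH)~\cite{Pearl09,BCII22} sorts statements about a system of random variables into three layers. Consider a field that may be irrigated ($I$) and may give a good harvest ($Y$). The probabilistic layer $\gL_{\prob}$ describes what is observed, as in $\Pr(I=1\wedge Y=1)\ge 0.3$. The causal layer $\gL_{\causal}$ describes experiments: $\Pr([I=1]\,Y=1)$ is the chance of a good harvest when irrigation is imposed. The counterfactual layer $\gL_{\cfact}$ combines several situations in one event. For example, $\Pr(I=0\wedge Y=0\wedge [I=1]\,Y=1)$ is the chance that a dry field failed although water would have saved it. On each layer one may compare single probabilities ($\base$) or sums of probabilities ($\lin$).

The \textsc{Satisfiability} problem $\cSAT{\circledast}{\ast}$ asks whether a set $\phi$ of such inequalities, taken from layer $\circledast$ and fragment $\ast$, holds in some Structural Causal Model. All six variants are \NP-complete~\cite{FHM90,MII24}. Ganian, Gr\"undel and Wietheger~\cite{GGW25} initiated their parameterized study in terms of the number $n$ of variables, the domain size $d$, and the treewidth $\tw$ of the \emph{primal graph} $G_\phi$, in which variables are adjacent if they share a probability term. They proved two algorithmic theorems.
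\begin{itemize}
\item $\cSAT{\prob}{\lin}$ is fixed-parameter tractable (\FPT) w.r.t.\ $d+\tw$, and in \XP{} w.r.t.\ $\tw$~\cite[Theorem~5]{GGW25}.
\item $\cSAT{\cfact}{\lin}$ is \FPT{} w.r.t.\ $d+n$~\cite[Theorem~11]{GGW25}.
\end{itemize}
The first theorem allows no interventions, and the second has a running time that is doubly exponential in $n$. There is a reason for the gap between them: $\cSAT{\causal}{\lin}$ is \NP-hard even if $d=2$ and $G_\phi$ is a matching~\cite[Theorem~9]{GGW25}. The aim of this article is to close the gap by identifying exactly what makes interventions hard on tree-like formulas.

\paragraph*{Contributions}
The primal graph does not record which variables are intervened on. We therefore add the \emph{intervention digraph} $H_\phi$. It has an arc from $X$ to another variable $Y$ whenever some event $[\gamma]\,\varepsilon$ intervenes on $X$ and mentions $Y$. We call $(G_\phi,H_\phi)$ the \emph{skeleton} of $\phi$ and use three of its invariants:
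\begin{itemize}
\item the number $c$ of variables on directed cycles of $H_\phi$, which is at most the number of intervened variables;
\item the number $\mu$ of inclusion-minimal feedback arc sets of $H_\phi$, which satisfies $\mu\le c!$; and
\item the \emph{intervention width} $\iw$, defined in Section~\ref{sec:structure}, which satisfies $\tw\le\iw\le\tw+c$.
\end{itemize}
If $H_\phi$ is acyclic, then $\mu=1$ and $\iw=\tw$, however many variables are intervened on. Our first results classify the causal layer completely in terms of skeletons.

\infobox{
$\cSAT{\causal}{\lin}$ can be solved

\textbf{(1)} in time $\mu\cdot d^{\bigoh(\iw+1)}\cdot|\phi|^{\bigoh(1)}$, and hence is in \XP{} w.r.t.\ $\tw+c$;

\textbf{(2)} in polynomial time on a class of skeletons \textbf{if and only if} $\iw$ is bounded and $\mu$ is polynomially bounded on that class.
}

Theorem~5 of~\cite{GGW25} is the case $H_\phi=\emptyset$ of Result~\textbf{(1)}. The ``only if'' part of Result~\textbf{(2)} assumes a non-uniform version of the Exponential Time Hypothesis (ETH), and requires no closure or computability property of the class. Next, we carry fixed-parameter tractability to the top of the hierarchy.

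\infobox{
$\cSAT{\cfact}{\lin}$ can be solved

\textbf{(3)} in time $\mu\cdot d^{\bigoh(d^{\tw})}\cdot|\phi|^{\bigoh(1)}$, and hence is \FPT{} w.r.t.\ $d+\tw+c$. If the order of the variables in the model is prescribed, it is \FPT{} w.r.t.\ $d+\tw$ alone.

\smallskip
Moreover,

\textbf{(4)} the exponent cannot be lowered to $o(d^{\tw})$ under the ETH, and $\mu$ cannot be replaced by $\mu^{1-\delta}$ for any $\delta>0$ under the Strong ETH.
}

In its precise form (Theorem~\ref{thm:cf}), Result~\textbf{(3)} contains both algorithmic theorems of~\cite{GGW25}. It also shows that, for bounded $d$ and $\tw$, the choice of the variable order is the only source of hardness. Finally, it is asked in~\cite{GGW25} whether $\cSAT{\cfact}{\lin}$ is in \XP{} w.r.t.\ $n$ alone. Unless $\mathsf{P}=\NP$ the answer is no, and we locate the threshold.

\infobox{
$\cSAT{\cfact}{\lin}$ is

\textbf{(5)} solvable in time $n!\cdot d^{\bigoh(n)}\cdot|\phi|^{\bigoh(1)}$ if each term uses at most one non-empty intervention, which covers the whole causal layer; but

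\textbf{(6)} \NP-complete for $n=2$ if a term may use two.
}

Table~\ref{tab:overview} compares these results with the previous ones.

\begin{table}[ht]
\caption{Algorithms for linear formulas. Factors polynomial in $|\phi|$ are omitted.}
\label{tab:overview}
\centering
\begin{tabular}{llll}
\toprule
Layer & Previously~\cite{GGW25} & This article & Lower bounds\\
\midrule
$\prob$ & $d^{\bigoh(\tw+1)}$ & special case of both rows below & \\
$\causal$ & $n!\cdot d^{\bigoh(d^n)}$ & $\mu\cdot d^{\bigoh(\iw+1)}$ (Thm.~\ref{thm:causal}) & Thms.~\ref{thm:width}, \ref{thm:mu}\\
$\cfact$ & $n!\cdot d^{\bigoh(d^n)}$ & $\mu\cdot d^{\bigoh(d^{\tw})}$ (Thm.~\ref{thm:cf}) & Thms.~\ref{thm:mu}, \ref{thm:cfhard}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{Proof Techniques}
A natural way to remove interventions is to make one copy of the variables for each intervention. These copies are not free, however. If $X$ takes the value $x$ anyway, then the copy for $[X=x]$ must agree with the original, and enforcing all such conditions links copies that share no term.

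We instead identify the domain with $\mathbb{Z}_d$ and describe a deterministic model by its reaction to \emph{shifts}, which add constants to its equations. The entries of the resulting table are subject to no conditions at all, and every intervention acts like exactly one shift of the intervened variables. For a fixed variable order, this turns $\phi$ into a purely probabilistic formula whose variables are table entries. We bound the treewidth of that formula by a clique-sum argument for Result~\textbf{(1)} and by lifting a tree decomposition for Result~\textbf{(3)}. The tables also show that it suffices to try one order per minimal feedback arc set.

Result~\textbf{(2)} needs reductions that work on every skeleton. One of them embeds a binary constraint satisfaction problem of treewidth $\iw$. The other lets the linear constraints evaluate an arbitrary circuit on the feedback arc set chosen by the model.

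\paragraph*{Related Work}
The closest work is~\cite{GGW25}. We use its algorithm for $\cSAT{\prob}{\lin}$ as a subroutine, and Lemma~\ref{lem:circuit} extends its idea of letting the variable order encode truth values. Linear programming algorithms for special cases of probabilistic satisfiability go back to Georgakopoulos et al.~\cite{GKP88}, and Andersen and Pretolani~\cite{AP01} treated clauses whose co-occurrence graph is a partial $k$-tree. D\"orfler et al.~\cite{DZBL25} and Bl\"aser et al.~\cite{BDLZ25} studied the classical complexity of the PCH with summation operators and with constrained models. The tree in our proof of Result~\textbf{(5)} resembles the recursion over interventions in the polynomial-space algorithm of~\cite{DZBL25}.

Viewing a model as a distribution over deterministic response functions is due to Balke and Pearl~\cite{BP94}; see also~\cite[Lemma~10]{GGW25}. Recently, Rossetto and Antonucci~\cite{RA26} derived a partial order from a counterfactual query and used it to bound the query by a linear program. The acyclic case of our intervention digraph is in the same spirit. Shift interventions are well known for real-valued models~\cite{RHPM15}, and Lemma~\ref{lem:shift} can be read as a choice of coordinates in which the composition axiom of Galles and Pearl~\cite{GP98} holds automatically. Han et al.~\cite{HCD23} bounded the treewidth of twin networks in order to evaluate counterfactuals in a \emph{given} model, whereas here the model is unknown. Result~\textbf{(2)} is modelled on the structural classification of constraint satisfaction by Grohe et al.~\cite{GSS01} and Marx~\cite{Marx10}.

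\section{Preliminaries}\label{sec:prelims}

We use the setting of~\cite{GGW25}. Let $\allV$ be the set of the $n$ variables of the input formula. They range over an explicitly given domain $D$ of size $d\ge2$, which we identify with the group $\mathbb{Z}_d$. Logarithms are to base~$2$.

\paragraph*{Syntax}
A \emph{proposition} is a Boolean combination of atoms $V=v$. An \emph{intervention} $\gamma$ assigns a value $\gamma(X)\in D$ to each variable $X$ of a set $\dom\gamma\subseteq\allV$; the empty intervention is written $\top$. A \emph{post-interventional event} has the form $[\gamma]\,\varepsilon$ for a proposition $\varepsilon$, and we identify $\varepsilon$ with $[\top]\,\varepsilon$. A \emph{counterfactual event} is a Boolean combination of post-interventional events. For an event $\alpha$, the set $\var(\alpha)$ contains all variables in $\alpha$, including the intervened ones.

A \emph{term} is an expression $\Pr(\alpha)$. A formula of $\gL^{\lin}_{\prob}$, $\gL^{\lin}_{\causal}$ or $\gL^{\lin}_{\cfact}$ is a set of inequalities ($\le$) between sums of terms whose events are propositions, post-interventional events or counterfactual events, respectively. In the $\base$ fragments, each side is a single term. The constants $0$ and $1$ are expressed by a contradiction and a tautology in one variable.

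\paragraph*{Semantics}
A \emph{model} consists of a linear order $\prec$ on $\allV$, a distribution on the finitely many values $\overline u$ of some hidden variables, and a function $f_Y$ for each $Y\in\allV$. This function computes $Y$ from $\overline u$ and the variables preceding $Y$. Fixing $\overline u$ leaves a tuple $f=(f_Y)_{Y\in\allV}$ of functions of the preceding variables only, which we call a \emph{$\prec$-system}.

The \emph{solution of $f$ under $\gamma$} is the unique $v\in D^{\allV}$ with $v_X=\gamma(X)$ for $X\in\dom\gamma$ and $v_Y=f_Y(v)$ for all other $Y$. We write $f\models[\gamma]\,\varepsilon$ if this solution satisfies $\varepsilon$, and extend $\models$ to Boolean combinations. A term $\Pr(\alpha)$ evaluates to the probability that $f\models\alpha$. One hidden variable can select a system with any desired probabilities, so we regard a model with order $\prec$ as a distribution over $\prec$-systems. In particular, a formula of $\gL^{\lin}_{\prob}$ has a model if and only if some joint distribution of its variables satisfies it.

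The problem $\cSAT{\circledast}{\ast}$ asks whether a given $\phi\in\gL^{\ast}_{\circledast}$ has a model over $D$. In reductions, to \emph{require} an event $\alpha$ means to add the constraint $\Pr(\alpha)\ge1$. In a model of the resulting formula, every system of positive probability satisfies all required events at once.

\paragraph*{Primal Treewidth}
The primal graph $G_\phi$ has vertex set $\allV$ and makes $\var(\alpha)$ a clique for each term $\Pr(\alpha)$ of $\phi$. A \emph{tree decomposition} of a graph is a tree whose nodes carry vertex sets, called \emph{bags}, such that each edge lies in a bag and the bags containing any given vertex form a non-empty subtree. The \emph{treewidth} is the least $k\ge0$ for which there is a tree decomposition with bags of size at most $k+1$. We write $\tw=\tw(G_\phi)$. We use two standard facts. Every clique lies in a bag of every tree decomposition. Consequently, if the common vertices of two graphs form a clique in both, then the treewidth of their union is the larger of their treewidths.

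\begin{proposition}[{\cite[Theorem~5]{GGW25}}]\label{prop:prob}
$\cSAT{\prob}{\lin}$ can be solved in time $d^{\bigoh(\tw+1)}\cdot|\phi|^{\bigoh(1)}$.
\end{proposition}

The algorithm solves a linear program that has one distribution per bag and asks adjacent bags to have consistent marginals. Given a decomposition with bags of size at most $w$, this takes time $(|\phi|+nd^w)^{\bigoh(1)}$. A decomposition with $w\le2\tw+2$ can be found in time $2^{\bigoh(\tw)}n$~\cite{Korhonen21}, which gives the stated bound.

\paragraph*{Complexity Assumptions}
The ETH states that for some $\delta>0$, \textsc{3-SAT} on $m$ variables cannot be solved in time $\bigoh(2^{\delta m})$~\cite{IPZ01}. The Strong ETH~\cite{IP01} implies that for no $\delta>0$ can satisfiability of CNF formulas $\Phi$ on $m$ variables be decided in time $2^{(1-\delta)m}|\Phi|^{\bigoh(1)}$. By the \emph{non-uniform ETH} we mean that for some $\delta>0$ and \emph{all} sufficiently large $m$, no Boolean circuit of size $2^{\delta m}$ decides \textsc{3-SAT} on $m$ variables. It implies the ETH.

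A \emph{binary CSP} on a graph consists of a finite domain $\Delta$ and a relation $R_{AB}\subseteq\Delta^2$ for each edge $AB$. A solution is a map $a$ from the vertices to $\Delta$ with $(a(A),a(B))\in R_{AB}$ for all edges. We need Marx's lower bound~\cite{Marx10} in the following form.

\begin{proposition}[{\cite[Theorem~2.7]{CCMM21}}]\label{prop:csp}
Assuming the ETH, there is $\beta_0>0$ such that for every fixed graph of treewidth $k\ge2$, no algorithm decides the binary CSPs on that graph in time $\bigoh(|\Delta|^{\beta_0k/\log k})$.
\end{proposition}

\section{Skeletons of Formulas and Structural Insights}\label{sec:structure}

The intervention digraph $H_\phi$ is the set of arcs $XY$ with $X\neq Y$ for which $\phi$ contains an event $[\gamma]\,\varepsilon$ with $X\in\dom\gamma$ and $Y\in\var([\gamma]\,\varepsilon)$. Variables that are intervened on jointly are thus connected in both directions. A \emph{skeleton} is a pair $(G,H)$, where $G$ is a graph without isolated vertices and $H$ is a set of arcs that each run along an edge of $G$. The skeleton of $\phi$ is $(G_\phi,H_\phi)$ with the isolated vertices removed. Isolated vertices affect none of the invariants below.

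Let $\Max(H)$ be the family of inclusion-maximal acyclic subsets of $H$. These are the complements of the minimal feedback arc sets. For a linear order $\prec$, let $F_\prec=\{XY\in H\mid X\prec Y\}$. This set is acyclic. Hence, if $F\in\Max(H)$ and $F\subseteq F_\prec$, then $F=F_\prec$.

\begin{definition}\label{def:iw}
Let $(G,H)$ be a skeleton and $F\subseteq H$. The graph $G^F$ arises from $G$ by adding an edge between distinct vertices $A,B$ whenever there is a vertex $X$ such that
\begin{itemize}
\item $XA\in H\setminus F$ and $XB\in H\setminus F$, and
\item $G$ has an $A$--$B$ path whose inner vertices $Z$ all satisfy $XZ\in F$.
\end{itemize}
We set $\mu=|\Max(H)|$ and $\iw=\max_{F\in\Max(H)}\tw(G^F)$.
\end{definition}

The intuition is that $A$ and $B$ precede $X$ and keep their values under every intervention on $X$. The inner vertices of the path come after $X$. Each new value imposed on $X$ therefore provides a new copy of the path, along which $A$ can be compared with $B$.

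\begin{observation}\label{obs:c}
If $c$ vertices lie on directed cycles of $H$, then $\mu\le c!$ and $\tw(G)\le\iw\le\tw(G)+c$.
\end{observation}
\begin{proof}
An arc that lies on no cycle belongs to every $F\in\Max(H)$, and all other arcs have both ends among the $c$ vertices. Since $F=F_\prec$ for any topological order $\prec$ of $F$, the set $F$ is determined by an order of these vertices. Moreover, every edge added in $G^F$ joins two of them, so it suffices to insert them into all bags of a decomposition of $G$.
\end{proof}

\paragraph*{Shift Tables}
Fix an order $\prec$. A \emph{shift} is a vector $s\in D^{\allV}$, and its support $\supp s$ is the set of its non-zero coordinates. Let $s_{\prec Y}$ agree with $s$ on the variables preceding $Y$ and be zero elsewhere. A \emph{cell} is a pair $(Y,s)$ with $s=s_{\prec Y}$. For an arbitrary shift $s$ we write $\cell Ys$ for the cell $(Y,s_{\prec Y})$. A \emph{$\prec$-table} is any map $t$ from the cells to $D$.

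For a $\prec$-system $f$ and a shift $s$, let $f^s$ be the unique $v\in D^{\allV}$ with $v_Y=f_Y(v)+s_Y$ for all $Y$. The \emph{table of $f$} maps each cell $(Y,s)$ to $f^s_Y$.

We treat cells as variables over $D$, so that a table is an assignment to these variables. For a proposition $\varepsilon$, let $\varepsilon_s$ be obtained by replacing each atom $Y=v$ with $\cell Ys=v-s_Y$. For an intervention $\gamma$, let $\Sh(\gamma)$ be the set of shifts whose support lies in $\dom\gamma$. The \emph{guard} of $s\in\Sh(\gamma)$ is the proposition
\[
g_{\gamma,s}\ :=\ \bigwedge_{X\in\dom\gamma}\bigl(\cell Xs=\gamma(X)-s_X\bigr).
\]
The empty guard $g_{\top,0}$ is true and is omitted from conjunctions.

\begin{lemma}\label{lem:shift}
Mapping each system to its table is a bijection between $\prec$-systems and $\prec$-tables. Moreover, let $t$ be the table of $f$ and let $\gamma$ be an intervention. Then $t\models g_{\gamma,s}$ for exactly one $s\in\Sh(\gamma)$. For this $s$ and every proposition $\varepsilon$, we have $f\models[\gamma]\,\varepsilon$ if and only if $t\models\varepsilon_s$.
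\end{lemma}
\begin{proof}
The vectors $f^s$ and $f^{s_{\prec Y}}$ agree on the variables preceding $Y$, so $f_Y$ takes the same value on both. As $s_{\prec Y}$ is zero at $Y$, this value is $t\cell Ys$. Hence
\begin{equation}\label{eq:shift}
f^s_Y=t\cell Ys+s_Y\qquad\text{for all $Y$ and $s$.}
\end{equation}
The map $s\mapsto f^s$ is a permutation of $D^{\allV}$ with inverse $v\mapsto(v_Y-f_Y(v))_{Y\in\allV}$. By~\eqref{eq:shift}, the table determines this permutation, hence its inverse, and hence $f$. If $Y$ has $i$ predecessors, then $f_Y$ has $d^i$ possible inputs and there are $d^i$ cells $(Y,s)$. So there are equally many systems and tables, and our injective map is a bijection.

The guard states that $s_X=\gamma(X)-t\cell Xs$ for all $X\in\dom\gamma$. The right-hand side depends only on $s_{\prec X}$, so these equations determine the coordinates of $s\in\Sh(\gamma)$ one after another. For the resulting $s$, Equation~\eqref{eq:shift} gives $f^s_X=\gamma(X)$ on $\dom\gamma$. All other $Y$ have $s_Y=0$ and thus $f^s_Y=f_Y(f^s)$. Therefore $f^s$ is the solution of $f$ under $\gamma$. By~\eqref{eq:shift}, it satisfies $\varepsilon$ if and only if $t\models\varepsilon_s$.
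\end{proof}

\paragraph*{Eliminating Interventions}
We translate $\phi\in\gL^{\lin}_{\cfact}$ into $\gL^{\lin}_{\prob}$ in two ways. In both, the variables of the new formula are the cells that occur in it.

The formula $\phi^{\vee}_\prec$ is obtained by replacing each post-interventional event $[\gamma]\,\varepsilon$ with
\[
\bigvee\nolimits_{s\in\Sh(\gamma)}(g_{\gamma,s}\wedge\varepsilon_s).
\]
The second translation yields smaller terms but applies less widely. Call $\phi$ a \emph{single-intervention formula} if each of its terms uses at most one intervention other than $\top$. Different terms may use different interventions, so all of $\gL^{\lin}_{\causal}$ qualifies. Consider a term $\Pr(\alpha)$ of such a formula, and let $\gamma$ be its non-empty intervention, or $\top$ if there is none. Let $\alpha_s$ arise from $\alpha$ by replacing each $[\gamma]\,\varepsilon$ with $\varepsilon_s$ and each $[\top]\,\varepsilon$ with $\varepsilon_0$. The formula $\phi^{+}_\prec$ is obtained by replacing each term $\Pr(\alpha)$ with
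\[
\sum\nolimits_{s\in\Sh(\gamma)}\Pr(g_{\gamma,s}\wedge\alpha_s).
\]

\begin{lemma}\label{lem:translate}
A formula $\phi\in\gL^{\lin}_{\cfact}$ has a model with order $\prec$ if and only if $\phi^{\vee}_\prec$ is satisfiable. For single-intervention formulas, the same holds for $\phi^{+}_\prec$. Both translations can be computed in time $d^{\bigoh(\tw+1)}\cdot|\phi|^{\bigoh(1)}$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:shift} matches distributions over $\prec$-systems with distributions over $\prec$-tables. It also shows that the guards of each intervention partition the tables, and that each term has the same value as its replacement under matched distributions. Any joint distribution of the occurring cells extends to a distribution over tables by setting the remaining cells to $0$. This proves both equivalences. Each $\dom\gamma$ is a clique of $G_\phi$, so $|\Sh(\gamma)|\le d^{\tw+1}$, which gives the running time.
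\end{proof}

\begin{example}[Construction of $\phi^{+}_\prec$]
Let $X\prec Y$ be binary. There are three cells, namely $X_0=(X,00)$, $Y_0=(Y,00)$ and $Y_1=(Y,10)$. The first two are the observed values. The third is the value that $Y$ would take if $X$ were flipped. The term $\Pr([X=1]\,Y=1)$ becomes
\[
\Pr(X_0=1\wedge Y_0=1)+\Pr(X_0=0\wedge Y_1=1).
\]
Every distribution of $(X_0,Y_0,Y_1)$ comes from a model, and neither summand contains both $Y_0$ and $Y_1$.
\end{example}

\paragraph*{Choosing the Order}
Only $\mu$ of the $n!$ orders need to be examined.

\begin{lemma}\label{lem:orders}
Given $\phi\in\gL^{\lin}_{\cfact}$, one can list $\mu$ orders in time $\mu\cdot|\phi|^{\bigoh(1)}$, each with $F_\prec\in\Max(H_\phi)$, such that $\phi$ is satisfiable if and only if it has a model with one of these orders.
\end{lemma}
\begin{proof}
The minimal feedback arc sets of a digraph can be enumerated with polynomial delay~\cite{SS02}. For each $F\in\Max(H_\phi)$, we output one topological order of $(\allV,F)$. Every acyclic subset of $H_\phi$ lies in a maximal one. It therefore suffices to show that if $F_\prec\subseteq F_{\prec'}$ and $\phi$ has a model with order $\prec$, then it also has one with order $\prec'$.

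Let $f$ be a $\prec$-system with table $t$. Define a $\prec'$-table by $t'(Y,s):=t(Y,s_{\prec Y})$, and let $f'$ be its $\prec'$-system. Consider an event $[\gamma]\,\varepsilon$ of $\phi$, a variable $Y\in\var([\gamma]\,\varepsilon)$ and a shift $s\in\Sh(\gamma)$. If $X\in\supp s$ and $X\prec Y$, then $XY\in F_\prec$, and so $X\prec'Y$. Thus $(s_{\prec'Y})_{\prec Y}=s_{\prec Y}$, which gives
\[
t'(Y,s_{\prec'Y})=t(Y,s_{\prec Y}).
\]
Consequently $g_{\gamma,s}$ and $\varepsilon_s$, formed with respect to the respective order, have the same truth values under $t$ and $t'$. By Lemma~\ref{lem:shift}, the systems $f$ and $f'$ satisfy the same events of $\phi$. Replacing each $f$ in the model by $f'$ yields a model with order $\prec'$.
\end{proof}

\section{Linear Inequalities over Causal Expressions}\label{sec:causal}

We begin with the algorithm for the causal layer. Afterwards we show that each of its two non-polynomial factors is needed on every class of skeletons.

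\begin{theorem}\label{thm:causal}
$\cSAT{\causal}{\lin}$ can be solved in time $\mu\cdot d^{\bigoh(\iw+1)}\cdot|\phi|^{\bigoh(1)}$, and hence in time $c!\cdot d^{\bigoh(\tw+c+1)}\cdot|\phi|^{\bigoh(1)}$.
\end{theorem}
\begin{proof}
For each order $\prec$ listed by Lemma~\ref{lem:orders}, we apply Proposition~\ref{prop:prob} to $\phi^+_\prec$. We accept if one of these formulas is satisfiable, which is correct by Lemma~\ref{lem:translate}. Write $G=G_\phi$, $H=H_\phi$ and $F=F_\prec$. In view of Observation~\ref{obs:c}, both time bounds follow once we prove
\begin{equation}\label{eq:width}
\tw(G_{\phi^+_\prec})\le\tw(G^F).
\end{equation}
To this end, we cover $G_{\phi^+_\prec}$ by copies of induced subgraphs of $G^F$ that are glued along cliques.

For a shift $s$, let
\[
W(s)=\{Y\in\allV\mid \text{every $X\in\supp s$ satisfies $X=Y$ or $XY\in H$}\},
\]
and call $s$ \emph{admissible} if $\supp s\subseteq W(s)$. A \emph{branch} of a variable $X$ is the vertex set $C$ of a connected component of $G[\{Z\mid XZ\in F\}]$. For such a branch, let
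\[
Q(X,C)=\{X\}\cup\{A\mid XA\in H\setminus F\text{ and $A$ has a $G$-neighbour in }C\}.
\]
All variables of $C$ come after $X$. All variables of $Q(X,C)\setminus\{X\}$ come before $X$ and are adjacent to $X$ in $G$. Since $C$ is connected, $Q(X,C)$ is a clique of $G^F$ by Definition~\ref{def:iw}.

We now define graphs on cells, called \emph{pieces}. The zero shift has one piece, the copy of $G^F$ under the map $Y\mapsto(Y,0)$. Let $s\neq0$ be admissible and let $X$ be the last variable of $\supp s$. Then $s$ has one piece for each branch $C$ of $X$, namely the copy of
\[
G^F\bigl[(C\cup Q(X,C))\cap W(s)\bigr]
\]
under the map $Y\mapsto\cell Ys$. Every piece has treewidth at most $\tw(G^F)$.

\begin{claim}\label{clm:piece}
Let $s$ be admissible. Let $K\subseteq W(s)$ be a non-empty clique of $G^F$ whose last variable $Z$ is adjacent in $G$ to all other variables of $K$. Then $\{\cell Ys\mid Y\in K\}$ is a clique in a piece of $s_{\prec Z}$.
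\end{claim}
\begin{claimproof}
Let $s'=s_{\prec Z}$. We have $\supp s'\subseteq\supp s\subseteq W(s)\subseteq W(s')$, so $s'$ is admissible and $K\subseteq W(s')$. Also, $\cell Ys=\cell Y{s'}$ for all $Y\in K$. If $s'=0$, we are done.

Otherwise, let $X$ be the last variable of $\supp s'$. From $X\prec Z$ and $Z\in W(s')$ we get $XZ\in F$, so $Z$ lies in a branch $C$ of $X$. Any $Y\in K\setminus\{X,Z\}$ is a $G$-neighbour of $Z$ and satisfies $XY\in H$. If $XY\in F$, then $Y\in C$, and otherwise $Y\in Q(X,C)$. Thus $K\subseteq(C\cup Q(X,C))\cap W(s')$.
\end{claimproof}

Let $L$ be the union of all pieces. Each term of $\phi^+_\prec$ stems from an event $[\gamma]\,\varepsilon$ and a shift $s\in\Sh(\gamma)$. Its cells are the $\cell Ys$ with $Y\in K:=\var([\gamma]\,\varepsilon)$. The set $K$ is a clique of $G$, and $\supp s\subseteq K\subseteq W(s)$ by the definition of $H$. By Claim~\ref{clm:piece}, these cells form a clique of $L$. Hence $G_{\phi^+_\prec}$ is a subgraph of $L$.

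Finally, assemble $L$ by adding the pieces one at a time, sorted by the support size of their shifts. Suppose that we add the piece of a shift $s\neq0$ and a branch $C$, and let $X$ be the last variable of $\supp s$. The piece has two kinds of cells.
\begin{itemize}
\item A variable $Y\in C\cap W(s)$ contributes the cell $(Y,s)$, since $X\prec Y$. This cell is new. Indeed, suppose that it lies in an earlier piece, with shift $\hat s$. Then $\hat s_{\prec Y}=s$ and $|\supp\hat s|\le|\supp s|$, so $\hat s=s$. As $X\prec Y$, the branch of that piece contains $Y$ and thus equals $C$. So the two pieces are the same, a contradiction.
\item The other cells come from $K=Q(X,C)\cap W(s)$ and form a clique of the new piece. The set $K$ contains $X$ because $s$ is admissible, so Claim~\ref{clm:piece} applies with $Z=X$. These cells therefore also form a clique in a piece of $s_{\prec X}$. That shift has smaller support, so its pieces have already been added.
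\end{itemize}
Thus each new piece meets the union of the earlier ones in a set that is a clique in both. It follows that $\tw(L)\le\tw(G^F)$, which proves~\eqref{eq:width}.
\end{proof}

The algorithm never computes $\iw$ or $L$. The next example shows that neither of $\mu$ and $\iw$ makes the other redundant, even at bounded treewidth.

\begin{example}\label{exm:indep}
If $G$ is a matching with $q$ edges and $H$ contains both directions of each edge, then $\iw=1$ and $\mu=2^q$. This is the skeleton used in~\cite[Theorem~9]{GGW25}.

Now let $G$ consist of a path $A_1\dots A_q$ and two universal vertices $X$ and $Z$, so that $\tw(G)\le3$. Put $A_{q+1}=X$, and let $H$ consist of $XZ$ and the arcs $XA_i$ and $A_iA_{i+1}$ for $1\le i\le q$. The minimal feedback arc sets are $\{XA_1,\dots,XA_q\}$ and the sets $\{A_jA_{j+1}\}\cup\{XA_i\mid j<i\le q\}$ for $1\le j\le q$. Hence $\mu=q+1$. For the complement $F$ of the first set, $G^F$ is complete, and so $\iw=q+1$.
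\end{example}

Our reductions have to produce a prescribed skeleton $(G,H)$. It suffices that they create no edges outside $G$ and no arcs outside $H$. Any missing edge or arc can then be supplied by a void constraint $\Pr(\alpha)\le\Pr(\alpha)$, where $\alpha$ is $X=0\wedge Y=0$ or $[X=0]\,Y=0$. We perform this \emph{padding} without further mention.

\begin{theorem}\label{thm:width}
Assuming the ETH, there are constants $\beta>0$ and $k_0$ such that the following holds for every fixed skeleton of intervention width $k\ge k_0$. No algorithm solves $\cSAT{\causal}{\base}$ on formulas with this skeleton in time $\bigoh((|\phi|+d)^{\beta k/\log k})$.
\end{theorem}
\begin{proof}
Let $(G,H)$ be the skeleton and choose $F\in\Max(H)$ with $\tw(G^F)=k$. We reduce from binary CSPs on $G^F$. Given one with domain $\Delta$, let $D$ consist of $\Delta$, a new value $\star$, and a new value $x_e$ for each edge $e\in E(G^F)\setminus E(G)$. For $R\subseteq\Delta^2$, let $R(A,B)$ be the proposition $\bigvee_{(p,q)\in R}(A=p\wedge B=q)$, and let $\mathrm{Eq}$ be the equality relation on $\Delta$. We require the following events.
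\begin{enumerate}
\item For each vertex $Y$ of $G$, the event $\bigvee_{p\in\Delta}Y=p$.
\item For each arc $XY\in F$, the event $[X=\star]\,Y=\star$.
\item For each edge $AB$ of $G$, the event $R_{AB}(A,B)$.
\item For each other edge $e=AB$ of $G^F$, fix a vertex $X$ and a path $A=Z_0,Z_1,\dots,Z_\ell,B$ as in Definition~\ref{def:iw}. We require $[X=x_e]\,\mathrm{Eq}(Z_{i-1},Z_i)$ for $1\le i\le\ell$, and $[X=x_e]\,R_{AB}(Z_\ell,B)$.
\end{enumerate}
These events create only edges of $G$ and arcs of $H$.

Suppose that the formula has a model with order $\prec$, and take a system of positive probability. Let $a$ be its solution under $\top$. An intervention on $X$ does not change the variables preceding $X$, so Items~1 and~2 force $X\prec Y$ for all $XY\in F$. By maximality, $F_\prec=F$. In Item~4, the variables $A$ and $B$ therefore precede $X$ and keep their values under $[X=x_e]$. The events of that item then give $(a(A),a(B))\in R_{AB}$. Together with Items~1 and~3, this shows that $a$ solves the CSP.

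Conversely, let $a$ solve the CSP and let $\prec$ be a topological order of $F$. We define a single system. If all predecessors of $Y$ have values in $\Delta$, then $f_Y$ returns $a(Y)$. Otherwise, $f_Y$ inspects the first predecessor whose value lies outside $\Delta$. It returns $\star$ if that value is $\star$. If the value is $x_e$, it returns $a(A)$, where $A$ is the first vertex of the path fixed for $e$. The solution under $\top$ is $a$, so Items~1 and~3 hold. Under $[X=\star]$, all variables after $X$ equal $\star$, so Item~2 holds. Under the intervention $[X=x_e]$ of Item~4, the variables $A$ and $B$ keep their values and $Z_1,\dots,Z_\ell$ equal $a(A)$. So Item~4 holds as well.

For a fixed skeleton, the instance is built in time $\bigoh(|\Delta|^3)$. The theorem follows from Proposition~\ref{prop:csp} with $\beta=\beta_0/3$ and with $k_0\ge2$ so large that $\beta_0k/\log k\ge3$ for all $k\ge k_0$.
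\end{proof}

We turn to the factor $\mu$. The following lemma shows that a formula can search through $\Max(H)$ for any efficiently checkable property. Its first step borrows Berkowitz's idea of simulating negations by monotone circuits on a restricted set of inputs~\cite{Berkowitz82}. We identify subsets of $H$ with their characteristic vectors.

\begin{lemma}\label{lem:circuit}
Fix $d\ge2$. Given a skeleton $(G,H)$ and a Boolean circuit $\Gamma$ with one input per arc of $H$, one can construct in polynomial time a formula of $\gL^{\lin}_{\causal}$ with skeleton $(G,H)$ that is satisfiable over a domain of size $d$ if and only if $\Gamma$ accepts some $F\in\Max(H)$.
\end{lemma}
\begin{proof}
Using De Morgan's laws, rewrite $\Gamma$ with binary AND and OR gates so that only inputs are negated. For $F\in\Max(H)$ and $XY\in H$, we have $XY\notin F$ if and only if $F$ contains a directed path from $Y$ to $X$. Reachability has monotone circuits of polynomial size, and we substitute one for each negated input. The result is a monotone circuit $\Gamma'$, possibly with constants, that agrees with $\Gamma$ on $\Max(H)$. By monotonicity, $\Gamma'$ accepts some acyclic subset of $H$ if and only if $\Gamma$ accepts some member of $\Max(H)$.

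We associate a term $z_g$ with each node $g$ of $\Gamma'$. For the input $XY$, it is $\Pr([X=1]\,Y=1)$. For a constant, it is that constant. For a gate $g$, it is $\Pr(V_g=1)$ with a new variable $V_g$. The constraints are
\begin{align*}
\Pr(Y=1)&\le0 &&\text{for each vertex $Y$ of $G$,}\\
z_g\le z_p\quad\text{and}\quad z_g&\le z_q &&\text{for each gate $g=p\wedge q$,}\\
z_g&\le z_p+z_q &&\text{for each gate $g=p\vee q$,}\\
1&\le z_g &&\text{for the output node $g$.}
\end{align*}
The new variables are isolated in the primal graph, so they are not part of the skeleton.

Consider a model with order $\prec$. If $XY\in H\setminus F_\prec$, then $Y$ precedes $X$, and so $z_{XY}=\Pr(Y=1)=0$. By induction along the circuit, every node $g$ with $z_g>0$ evaluates to true on $F_\prec$. Hence $\Gamma'$ accepts the acyclic set $F_\prec$.

Conversely, let $\Gamma$ accept $F\in\Max(H)$, and let $\prec$ be a topological order of $F$. For a vertex $Y$ of $G$, let $f_Y$ return $1$ if some preceding vertex of $G$ has value $1$, and $0$ otherwise. Let each $V_g$ be constant and equal to the value of gate $g$ on $F$. Without an intervention, all vertices of $G$ have value $0$. Under $[X=1]$, another vertex $Y$ has value $1$ exactly if $X\prec Y$. As $F_\prec=F$, each $z_g$ equals the value of node $g$ on $F$, and all constraints hold.
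\end{proof}

We say that $\mu$ is \emph{polynomially bounded} on a class $\gC$ of skeletons if there is a constant $a$ such that $|\Max(H)|\le(|V(G)|+1)^a$ for all $(G,H)\in\gC$. A problem \emph{on $\gC$} is its restriction to formulas that are promised to have their skeleton in $\gC$. The next proof uses pairwise independent hashing in the manner of Valiant and Vazirani~\cite{VV86}.

\begin{theorem}\label{thm:mu}
Fix a domain size $d\ge2$.
\begin{enumerate}
\item Assume the non-uniform ETH. If $\mu$ is not polynomially bounded on $\gC$, then $\cSAT{\causal}{\lin}$ on $\gC$ has no polynomial-time algorithm.
\item Assume the Strong ETH. For no $\delta>0$ can $\cSAT{\causal}{\lin}$ be solved in time $\mu^{1-\delta}|\phi|^{\bigoh(1)}$, even if $\iw=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first statement, choose for each $i\ge2$ a skeleton $(G_i,H_i)\in\gC$ with $\nu_i$ vertices and $\mu_i:=|\Max(H_i)|>(\nu_i+1)^i$. Then $\mu_i>1$, so $\nu_i\ge2$. Let $m_i=\lfloor\frac12\log\mu_i\rfloor\ge1$. We have $m_i\to\infty$ and $\nu_i\le2^{(2m_i+2)/i}=2^{o(m_i)}$.

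We claim that some affine map $h_i\colon\mathbb{F}_2^{H_i}\to\mathbb{F}_2^{m_i}$ sends $\Max(H_i)$ onto $\mathbb{F}_2^{m_i}$. The values of a uniformly random affine map at distinct points are uniform and pairwise independent. For a fixed target, the number of its preimages in $\Max(H_i)$ thus has mean $\lambda=\mu_i2^{-m_i}\ge2^{m_i}$ and variance less than $\lambda$. By Chebyshev's inequality, the target is missed with probability less than $1/\lambda\le2^{-m_i}$. A union bound over all targets proves the claim.

Given a 3-CNF formula $\Phi$ on $m_i$ variables, let $\Gamma$ be a circuit for $F\mapsto\Phi(h_i(F))$. It has size polynomial in $\nu_i+m_i$, and it accepts a member of $\Max(H_i)$ if and only if $\Phi$ is satisfiable. Apply Lemma~\ref{lem:circuit}, followed by the supposed polynomial-time algorithm. With $(G_i,H_i)$ and $h_i$ hard-wired, this gives circuits of size $(\nu_i+m_i)^{\bigoh(1)}=2^{o(m_i)}$ for \textsc{3-SAT} on $m_i$ variables. This contradicts the non-uniform ETH.

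For the second statement, let $\Phi$ be a CNF formula on $m$ variables, and take the first skeleton of Example~\ref{exm:indep} with $q=m$. The members of $\Max(H)$ choose one direction of each edge, so they correspond to the $2^m$ truth assignments. Apply Lemma~\ref{lem:circuit} to a circuit that evaluates $\Phi$ on this assignment. The supposed algorithm would then decide $\Phi$ in time $2^{(1-\delta)m}|\Phi|^{\bigoh(1)}$.
\end{proof}

Together, the three theorems of this section give the dichotomy.

\begin{theorem}\label{thm:dichotomy}
Assume the non-uniform ETH, and let $\gC$ be any class of skeletons. Then $\cSAT{\causal}{\lin}$ on $\gC$ is solvable in polynomial time if and only if $\iw$ is bounded and $\mu$ is polynomially bounded on $\gC$.
\end{theorem}
\begin{proof}
The two conditions are sufficient by Theorem~\ref{thm:causal}. Conversely, suppose that an algorithm runs in time $\bigoh((|\phi|+d)^a)$ on $\gC$. By Theorem~\ref{thm:mu}, $\mu$ is polynomially bounded. By Theorem~\ref{thm:width}, every skeleton in $\gC$ of intervention width $k\ge k_0$ satisfies $\beta k/\log k<a$, so $\iw$ is bounded.
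\end{proof}

\section{Linear Inequalities over Counterfactual Expressions}\label{sec:cf}

A counterfactual term may combine arbitrarily many interventions, so we now use the translation $\phi^\vee_\prec$. Let $r$ be the largest value of $|\dom\gamma|$ over the interventions $\gamma$ in $\phi$, and let
\[
b\ :=\ \sum_{j=0}^{r}\binom{\tw+1}{j+1}(d-1)^j\ \le\ \frac{d^{\tw+1}-1}{d-1}\ \le\ 2d^{\tw}.
\]

\begin{theorem}\label{thm:cf}
$\cSAT{\cfact}{\lin}$ can be solved in time $\mu\cdot d^{\bigoh(b)}\cdot|\phi|^{\bigoh(1)}$. In particular, it is \FPT{} w.r.t.\ $d+\tw+c$. The existence of a model with a prescribed order can be decided in time $d^{\bigoh(b)}\cdot|\phi|^{\bigoh(1)}$.
\end{theorem}
\begin{proof}
Fix an order $\prec$. We show that the primal graph of $\phi^\vee_\prec$ has a tree decomposition with bags of size at most $b$. Since $b\ge\tw+1$, Lemma~\ref{lem:translate} and Proposition~\ref{prop:prob} then give the last statement. The other two follow with Lemma~\ref{lem:orders} and Observation~\ref{obs:c}.

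Call $\{Y\}\cup\supp s$ the \emph{footprint} of a cell $(Y,s)$. Take a tree decomposition of $G_\phi$ with bags of size at most $\tw+1$. Replace each bag $B$ by the set of cells that occur in $\phi^\vee_\prec$ and whose footprint is contained in $B$.

Consider a term $\Pr(\alpha)$ of $\phi$. Every cell in its translation has its footprint inside $\var(\alpha)$. This set is a clique of $G_\phi$, so it lies in a bag, and the corresponding new bag contains all cells of the translated term. Thus all vertices and edges are covered. Next, the nodes whose new bag contains a given cell form the intersection of the subtrees of the variables in its footprint. This intersection is again a subtree, so we have a tree decomposition.

It remains to count the cells $(Y,s)$ with footprint in a bag $B$. Each occurring cell has $j:=|\supp s|\le r$, and its footprint has $j+1$ elements, of which $Y$ is the last. The cell is therefore determined by a $(j+1)$-element subset of $B$ and $j$ non-zero values. This gives at most $b$ cells.
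\end{proof}

For formulas without interventions we have $r=0$, $b=\tw+1$ and $\mu=1$, which gives both parts of~\cite[Theorem~5]{GGW25}. The bounds $\tw\le n-1$ and $\mu\le n!$ give~\cite[Theorem~11]{GGW25}.

We next consider the parameter $n$ alone. The following algorithm covers the causal layer. It also covers counterfactuals that compare the observed situation with one hypothetical situation, such as the one in Section~\ref{sec:intro}.

\begin{theorem}\label{thm:single}
On single-intervention formulas, $\cSAT{\cfact}{\lin}$ can be solved in time $\mu\cdot d^{\bigoh(n)}\cdot|\phi|^{\bigoh(1)}$. As $\mu\le n!$, this case is in \XP{} w.r.t.\ $n$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:translate} and~\ref{lem:orders} and Proposition~\ref{prop:prob}, it suffices to show that $\phi^+_\prec$ has primal treewidth less than $2n$ for every order $V_1\prec\dots\prec V_n$. Arrange all cells in a tree with root $(V_1,0)$, in which the parent of $(V_{i+1},s)$ is $\cell{V_i}s$. For every shift $s$, the cells $\cell{V_1}s,\dots,\cell{V_n}s$ form a path from the root to a leaf.

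Let the bag of a node contain the node itself, its ancestors, and the $n$ cells $(Y,0)$. Each bag has at most $2n$ elements. A cell appears either in all bags or exactly in those of the subtree rooted at it. Each term $\Pr(g_{\gamma,s}\wedge\alpha_s)$ uses only cells of the forms $\cell Ys$ and $(Y,0)$, so its cells lie in the bag of $\cell{V_n}s$. Hence this is a tree decomposition, and it remains one after deleting the cells that do not occur in $\phi^+_\prec$.
\end{proof}

This is unlikely to be improved to fixed-parameter tractability, because $\cSAT{\prob}{\base}$ is already $\mathsf{W}[1]$-hard w.r.t.\ $n$~\cite[Theorem~8]{GGW25}. We now show that a second intervention per term rules out an \XP-algorithm, and that the exponent in Theorem~\ref{thm:cf} is optimal. Both facts hold because a single function $f_Y$ can store an entire witness.

\begin{theorem}\label{thm:cfhard}
$\cSAT{\cfact}{\base}$ is \NP-complete even if $n=2$, the digraph $H_\phi$ is a single arc, and each term uses at most two interventions. Moreover, assuming the ETH, $\cSAT{\cfact}{\base}$ cannot be solved in time $d^{o(d^{\tw})}\cdot(\mu\,|\phi|)^{\bigoh(1)}$. This holds for every fixed $d\ge2$, and also for every fixed $\tw\ge1$.
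\end{theorem}
\begin{proof}
Membership in \NP{} is known, also for the $\lin$ fragment~\cite{MII24}. For hardness, we reduce from \textsc{3-Colouring} on a graph with vertex set $D=\{0,\dots,d-1\}$, where $d\ge3$. We use two variables $X$ and $Y$. For each vertex $u$, require $[X=u]\,(Y=0\vee Y=1\vee Y=2)$. For each edge $uv$ and each $j\in\{0,1,2\}$, require
\[
\neg\bigl(([X=u]\,Y=j)\wedge([X=v]\,Y=j)\bigr).
\]
A proper colouring yields a model with $X\prec Y$ by serving as $f_Y$. Conversely, take a system of positive probability in any model. Giving each vertex $u$ the value of $Y$ under $[X=u]$ yields a proper colouring.

For the second statement, let $\Phi$ be a 3-CNF formula on $m$ variables, and let $k\ge1$ and $d\ge2$ satisfy $d^k\lfloor\log d\rfloor\ge m$. We use variables $X_1,\dots,X_k,Y$. Assign to each variable of $\Phi$ its own pair $(x,j)$ with $x\in D^k$ and $0\le j<\lfloor\log d\rfloor$. Represent that variable by the event
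\[
[X_1=x_1\wedge\dots\wedge X_k=x_k]\ \bigvee\nolimits_{y\in D\,:\,\text{bit $j$ of $y$ is }1}Y=y .
\]
Each clause then becomes a counterfactual event, which we require. In any model, a system of positive probability defines a satisfying assignment of $\Phi$. Conversely, given a satisfying assignment, put $Y$ last and let the bits of $f_Y(x)$ be the truth values assigned to the pairs $(x,j)$, with all unused bits equal to $0$.

The formula has $\tw=k$, $\mu=k!$ and size polynomial in $m+d+k$. If $d$ is fixed, choose $k$ as small as possible; if $k$ is fixed, choose $d$ as small as possible. In both cases $d^k\log d=\bigoh(m)$ and $k=\bigoh(\log m)$. The supposed algorithm would thus decide $\Phi$ in time $2^{o(m)}$.
\end{proof}

We conclude with the counterpart of Theorem~\ref{thm:dichotomy} for the third layer.

\begin{theorem}\label{thm:cfdichotomy}
Assume the non-uniform ETH, and let $\gC$ be any class of skeletons.
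\begin{enumerate}
\item $\cSAT{\cfact}{\lin}$ on $\gC$ is solvable in polynomial time if and only if $\gC$ has bounded treewidth and no skeleton in $\gC$ has an arc.
\item Suppose that $d\ge2$ is fixed and $\gC$ has bounded treewidth. Then $\cSAT{\cfact}{\lin}$ on $\gC$ is solvable in polynomial time if and only if $\mu$ is polynomially bounded on $\gC$.
\end{enumerate}
\end{theorem}
\begin{proof}
If some skeleton in $\gC$ has an arc $XY$, we pad the first reduction of Theorem~\ref{thm:cfhard} to that skeleton and obtain \NP-hardness. Here the additional variables can be constant in the constructed model, and the converse direction applies to any model. Now suppose that there are no arcs. Then $\iw=\tw$, so bounded treewidth is necessary by Theorem~\ref{thm:width}. It is also sufficient. Every event $[\gamma]\,\varepsilon$ with $\gamma\neq\top$ now mentions only the one intervened variable, so it has a fixed truth value. After replacing these events by tautologies or contradictions in that variable, Proposition~\ref{prop:prob} applies.

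The second statement follows from Theorems~\ref{thm:cf} and~\ref{thm:mu}.
\end{proof}

\section{Concluding Remarks}
Treewidth can be exploited on every layer of the PCH. On the causal layer, interventions add exactly two obstacles at the level of skeletons: the search for a variable order, measured by $\mu$, and the additional connections between earlier variables, measured by $\iw$. Over a fixed domain and at bounded treewidth, only the first obstacle remains, even for counterfactuals. Our results leave the following questions open.

\begin{itemize}
\item \textbf{Fixed Domains and Unbounded Treewidth.} For fixed $d$, Theorem~\ref{thm:causal} runs in polynomial time whenever $\mu$ is polynomially bounded and $\iw=\bigoh(\log n)$. Our width lower bound needs large domains. Which classes of unbounded treewidth are tractable for $d=2$?
\item \textbf{Uniform Assumptions.} Non-uniformity enters only in the first part of Theorem~\ref{thm:mu}, where we hard-wire the skeletons and the hash functions. For which natural families of classes does Theorem~\ref{thm:dichotomy} follow from the ETH alone?
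\item \textbf{Finer Invariants.} A skeleton does not distinguish a joint intervention on $X$ and $Y$ from two experiments in opposite directions, and it treats every large term as a clique. Invariants that retain more of the syntax may reveal further tractable cases.
\end{itemize}

\end{document}
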